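\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\fA}{\mathsf A}
\newcommand{\fB}{\mathsf B}
\newcommand{\fC}{\mathsf C}
\newcommand{\T}{^\top}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Av}{Av}

\title{A Dimension-Free Local Limit Theorem for Least Squares with Arbitrary Binary Responses and Gaussian Designs}
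\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares methods such as the LASSO are known to work for single index models with Gaussian designs, although the linear model is then false. For Gaussian designs of any dimension, we determine the asymptotic law of the statistics $(\X\T\X,\X\T\Y)$ behind these methods for every $\pm1$-valued response. The response needs no index structure and may be a deterministic function of the predictors. This is a case of a general theorem. If a distribution on $\R^d$ has a density, relative to some Gaussian, with bounded $L^q$ norm for a fixed $q>1$, then the law of its sample mean and covariance is mutually contiguous with the normal--Wishart law, and we give the likelihood ratio explicitly, uniformly in $d$. Two such distributions with the same first four moments give laws within $Cn^{-1/2}$ in total variation, with $C$ independent of $d$. The density need not be smooth or bounded below. As an application we obtain the exact support recovery threshold of the LASSO for isotropic designs and coefficients of equal size, without an index model.
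\end{abstract}

\section{Introduction}

High dimensional data are routinely analysed with methods designed for the linear model. The best known is the LASSO,
\begin{equation}\label{lasso}
\widehat\beta\in\arg\min_{\beta\in\R^p}\Big\{\frac1{2n}|\Y-\X\beta|^2+\lambda\|\beta\|_1\Big\},
\end{equation}
where the rows of $(\X,\Y)$ are $n$ independent copies of $(X,Y)$. Neykov, Liu and Cai \cite{NLC} considered $X\sim\cN(0,\Sigma)$ and a single index model (SIM) $Y=f(X\T\beta_0,\varepsilon)$ with $s$-sparse $\beta_0$. They showed that \eqref{lasso} recovers the support once $n_{p,s}=n/\{s\log(p-s)\}$ is large, provided that $\E(YX\T\beta_0)\ne0$ and the usual conditions on $\Sigma$, the moments and the signal strength hold.

Behind this result lies a question that involves no particular estimator. Penalized least squares sees the data only through $(\X\T\X,\X\T\Y)$. How does the law of this pair change when the linear model is false? For fixed $p$ the central limit theorem gives the answer. That approximation breaks down in total variation when $p^3\gg n$, even for the linear model \cite{BDER}.

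We show that the \emph{likelihood ratio} predicted by the central limit theorem remains correct in every dimension, after a centering correction. Suppose $Y\in\{\pm1\}$. Then $\X\T\Y=\sum_iv_i$ and $\X\T\X=\sum_iv_iv_i\T$ with $v_i=Y_iX_i$, and $v_i$ has density at most $2$ relative to $\cN(0,\Sigma)$. We use nothing else about the response. For any distribution whose density relative to a Gaussian has bounded $L^q$ norm, we prove the following uniformly in the dimension.
\begin{itemize}
\item The sample mean and covariance are mutually contiguous with their Gaussian counterparts, with an explicit likelihood ratio (Theorem \ref{llt}).
\item Their law is determined, up to $Cn^{-1/2}$ in total variation, by the first four moments (Theorem \ref{four}).
\end{itemize}
Hence an event determined by $(\X\T\X,\X\T\Y/|\Y|)$ has probability tending to one for a binary response if and only if it does so in the matching linear model (Theorem \ref{reg}).

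The main difficulty is the absence of noise. If the density is bounded below, a fixed fraction of the observations may be regarded as exactly Gaussian, and these smooth out the others. If $Y$ is a function of $X$, the density can vanish on an irregular set of measure $1/2$. One must then exclude hidden conservation laws. For example, the sample covariance might determine the parity of the number of observations in that set. We show that any obstruction produces an additive function on orthonormal frames with values in a countable group, and that this function must be trivial.

\subsection{Overview of Related Work}

That least squares estimates the direction of a SIM goes back to Brillinger \cite{Bri} and Li and Duan \cite{LD}. In high dimensions, Plan and Vershynin \cite{PV} bound the error of the constrained LASSO. Thrampoulidis, Abbasi and Hassibi \cite{TAH} show, in the proportional regime, that the limiting error of the generalized LASSO equals that in a linear model. The analysis in \cite{NLC} extends that of Wainwright \cite{Wai}. These results concern particular functionals and assume an index model. Under general misspecification and general designs, Chang, Kuchibhotla and Rinaldo \cite{CKR} prove normal approximations for contrasts of a bias-corrected least squares estimator when $p=o(n^{2/3})$, up to logarithms. Leeb and Steinberger \cite{LS} justify the $F$-test in most small submodels of a much larger linear model.

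In fixed dimension, Theorem \ref{llt} follows from Prokhorov's local limit theorem \cite{Pro,BC}. Bubeck and Ganguly \cite{BG} prove an entropic limit theorem for Gram matrices with independent log-concave entries when $n$ exceeds $p^3$ by logarithmic factors. The four moment theorem of Tao and Vu \cite{TV} concerns eigenvalue statistics of matrices with independent entries. The closest result in spirit is that of Han and Niles-Weed \cite{HN}, who bound, independently of $n$, the $\chi^2$ divergence between a product measure averaged over permutations and its i.i.d.\ counterpart. Here the average is over rotations.

Several devices in the proof are borrowed. Lemma \ref{bath} is a Gaussian version of the bounds for averages over random subspheres in Klartag and Regev \cite{KR}. Zakharov \cite{Zak} used such bounds to find orthonormal bases in spherical sets of measure close to one. Deducing approximate invariance from entropy increments follows Kaimanovich and Vershik \cite{KV}. Our algebraic step is a group-valued relative of Gleason's theorem \cite{Gle}. It uses the differencing argument of the Darmois--Skitovich theorem and a standard identity for orthogonally additive maps \cite{Rat}. The recursion that gives the rate is in the style of the method of probability metrics \cite{RY}.

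\subsection{Organization}

Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves Theorems \ref{llt} and \ref{four}. Section \ref{sec:ex} evaluates the LASSO threshold in examples, and Section \ref{sec:disc} discusses limitations. The remaining proofs are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Preliminary and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\nu\|$ for the total mass of $|\nu|$ when $\nu$ is a signed measure. Let $\gamma=\cN(0,I_d)$, and let $Z_1,Z_2,\dots$ be independent with law $\gamma$. For functions, $\|\cdot\|_q$ is the $L^q$ norm under the standard Gaussian measure. Let $\Pi_j$ be the projection onto Hermite polynomials of total degree $j$, and let $U_\rho=\sum_j\rho^j\Pi_j$. For $F\ge0$ put $\Ent(F)=\E F\log F-\E F\log\E F$. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events have probability tending to zero under both.

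\begin{assumption}\label{ass}
The law $\mu$ on $\R^d$ satisfies $\|d\mu/d\gamma_0\|_{L^q(\gamma_0)}\le M$ for some nondegenerate Gaussian law $\gamma_0$, where $q\in(1,2]$ and $M<\infty$ are fixed.
\end{assumption}

\begin{lemma}\label{white}
Under Assumption \ref{ass}, $\mu$ has an invertible affine image with mean zero and identity covariance. This image satisfies Assumption \ref{ass} with $\gamma_0=\gamma$ and with constants depending only on $(q,M)$.
\end{lemma}

It therefore suffices to study the class $\cM$ of all laws $\mu$, in all dimensions, that have mean zero, identity covariance, and a density $L=d\mu/d\gamma$ with $\|L\|_q\le M$. Constants $c,C>0$ depend only on $(q,M)$.

Put $\tau(v)=(1,v,vv\T)$ and $T_n=\sum_{i\le n}\tau(Z_i)$. Let $Q_n$ be the law of $T_n$, and let $P_n$ be the law of $\sum_{i\le n}\tau(v_i)$ for independent $v_i\sim\mu$. The likelihood ratio is
\[
\Lambda_n=\frac{dP_n}{dQ_n}(T_n)=\E\Big[\prod_{i\le n}L(Z_i)\,\Big|\,T_n\Big].
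\]
Let $\cO_n$ be the group of $n\times n$ orthogonal matrices that fix $\one=(1,\dots,1)\T$, acting on the matrix $Z$ with rows $Z_1,\dots,Z_n$. The statistic $T_n$ is a maximal invariant. Conditioning on $T_n$ therefore amounts to averaging over $\cO_n$.

\subsection{The Local Limit Theorem}

Let $\phi(v)=(v,(vv\T-I)/\sqrt2)$, an element of the direct sum of $\R^d$ and the symmetric matrices, and put
\[
\Gamma=\E_\mu[\phi\otimes\phi],\qquad S_n=n^{-1/2}\sum_{i\le n}\phi(v_i).
\]
For fixed $\mu$ we have $S_n\Rightarrow\cN(0,\Gamma)$, and $\Gamma=I$ when $\mu=\gamma$. For a symmetric operator $B$ let $\psi_B=(\Pi_3+\Pi_4)\langle\phi,B\phi\rangle$ and
\[
W_n(B)=\frac1n\sum_{i\ne j}\langle\phi(v_i),B\phi(v_j)\rangle+\frac1n\sum_i\psi_B(v_i).
\]
This is $\langle S_n,BS_n\rangle$ minus the sample average of a quadratic polynomial with mean $\tr B$. In particular it is a function of $\sum_i\tau(v_i)$.

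The Hermite coefficients of $\psi_B$ are multiples of symmetrized blocks of $B$, so $\|\psi_B\|_2\le C\|B\|_F$. By H\"older's inequality and hypercontractivity, $\E_\mu\psi_B^2\le C\|B\|_F^2$. Also $\E_\mu\psi_B=\tr B(\Gamma-I)$, and the first term of $W_n(B)$ has mean zero and variance at most $2\tr(B\Gamma B\Gamma)$. Hence, for $\mu\in\cM$,
\begin{equation}\label{W}
\|\Gamma-I\|_F\le C,\qquad \E_\mu W_n(B)=\tr B(\Gamma-I),\qquad \E_\mu W_n(B)^2\le C\|B\|_F^2.
\end{equation}
Lemma \ref{match} below shows that $\Gamma\succeq cI$.

\begin{theorem}\label{llt}
Let $n\to\infty$ and let $\mu=\mu_n$ be any sequence in $\cM$, with no restriction on the dimensions. Put $B=I-\Gamma^{-1}$. Then $P_n$ and $Q_n$ are mutually contiguous, and under either law
\begin{equation}\label{LR}
\log\frac{dP_n}{dQ_n}=\tfrac12W_n(B)-\tfrac12(\log\det\Gamma-\tr B)+o_P(1).
\end{equation}
Moreover $\|P_n-Q_n\|=\|\cN(0,\Gamma)-\cN(0,I)\|+o(1)$.
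\end{theorem}

\begin{theorem}\label{four}
Let $\mu,\mu'\in\cM$ be laws on the same space. Define $P'_n$ and $\Gamma'$ from $\mu'$, and put $\Delta=\|\Gamma-\Gamma'\|_F$. For all $n$ and $d$,
\[
c\Delta^2\le\|P_n-P_n'\|\le C(\Delta+n^{-1/2}).
\]
\end{theorem}

If $m_j$ denotes the difference between the $j$th moment tensors of $\mu$ and $\mu'$, then
\begin{equation}\label{Delta}
\Delta^2=\|m_3\|_F^2+\tfrac14\|m_4\|_F^2=6\|(\Pi_3+\Pi_4)(L-L')\|_2^2.
\end{equation}
So $P_n$ and $P'_n$ merge in total variation exactly when the third and fourth moments merge in Frobenius norm.

\subsection{Least Squares and the LASSO}

Let $X\sim\cN(0,\Sigma)$ with $\Sigma$ invertible. Put $\beta_*=\Sigma^{-1}\E(XY)$ and $\xi^2=\E(Y-X\T\beta_*)^2$. The \emph{matching linear model} is
\begin{equation}\label{lin}
Y^\circ=X\T\beta_*+\xi\varepsilon,\qquad \varepsilon\sim\cN(0,1)\text{ independent of }X.
\end{equation}
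In a SIM, $\beta_*$ is a multiple of $\beta_0$ \cite{LD}.

\begin{theorem}\label{reg}
Let $n\to\infty$, with $p$, $\Sigma$ and the law of $Y$ given $X$ depending arbitrarily on $n$. Assume one of the following:
\begin{itemize}
\item[i.] $Y\in\{\pm1\}$;
\item[ii.] for a fixed $K$, $\E e^{Y^2/K^2}\le2$ and $Y$ has a conditional density given $X$ that is bounded by $K$.
\end{itemize}
Then the laws of $(\X\T\X,\X\T\Y/|\Y|)$ under the true model and under \eqref{lin} are mutually contiguous. In case ii the same holds for $(\X\T\X,\X\T\Y,\Y\T\Y)$.
\end{theorem}

\begin{remark}\label{rem}
The normalization is needed in case i, because for $p\ge n$ the pair $(\X\T\X,\X\T\Y)$ determines $|\Y|^2=n$. It does not affect the sign patterns on the LASSO path, or the supports chosen by best subset selection, forward selection or the square-root LASSO.

The proof gives slightly more in case i. Let $O$ be a Haar orthogonal matrix and $R$ the norm of a $\cN(0,I_n)$ vector, independent of each other and of the data. Then $(O\X,\,RO\Y/\sqrt n)$ is mutually contiguous with a sample from \eqref{lin}. Any algorithm that succeeds with probability tending to one under \eqref{lin} does so on these transformed data as well.
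\end{remark}

Contiguity transfers failure as well as success, so it preserves sharp thresholds.

\begin{corollary}\label{cor}
Assume i or ii, with $\Sigma=I$. Let $\beta_*$ have $s$ nonzero entries of equal magnitude. Suppose that $s\to\infty$, $\log s/\log p\to\alpha\in[0,1)$, $\xi^2/|\beta_*|^2\to\vartheta\in(0,\infty)$ and $n_{p,s}\to\nu\in(0,\infty)$. Put
\[
\nu_*=2+2(1+\sqrt\alpha)^2\vartheta.
\]
The probability that, for some $\lambda>0$, a solution of \eqref{lasso} has the signed support of $\beta_*$ tends to $1$ if $\nu>\nu_*$ and to $0$ if $\nu<\nu_*$.
\end{corollary}

\subsubsection{Outcome Transformations}

It is shown in \cite{NLC} that a SIM admits a transformation $g$ with $\E\{g(Y)X\T\beta_0\}\ne0$ exactly when $m(Y)=\E(X\T\beta_0\mid Y)$ is not almost surely zero. In that case $g=\sign m$ is such a transformation, with the convention $\sign0=1$. So case i covers all these models after a suitable transformation, whatever the tails of $Y$.

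One may also cut the range of an arbitrary response into a fixed number of slices, each of probability at least a fixed $\pi_0>0$. Within a slice, $X$ has density at most $1/\pi_0$ relative to $\cN(0,\Sigma)$. Given the slice labels, Theorems \ref{llt} and \ref{four} then describe the slice means and covariances used in sliced inverse regression.

\section{Proof of Theorems \ref{llt} and \ref{four}}\label{sec:proof}

We use three lemmas, proved in Appendix \ref{app:prelim}. The first bounds the cost of changing one observation when $r-1$ others are Gaussian.

\begin{lemma}\label{bath}
For $f\in L^q(\gamma)$ and $r\ge1$ let $A_rf=\E[f(Z_1)\mid T_r]$. Then
\[
\|A_r(\Pi_3+\Pi_4)f\|_2\le Cr^{-1}\|(\Pi_3+\Pi_4)f\|_2,\qquad
\|A_r(f-\Pi_{\le4}f)\|_q\le Cr^{-3/2}\|f\|_q.
\]
Consequently $\|(P_1-P_1')*Q_{r-1}\|\le C(\Delta r^{-1}+r^{-3/2})$ for $\mu,\mu'\in\cM$.
\end{lemma}

\begin{lemma}\label{match}
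There is $\epsilon=\epsilon(q,M)\in(0,1)$ such that every $\mu\in\cM$ has a companion $\tilde\mu$ with the same moments of order at most four and with $\epsilon\le d\tilde\mu/d\gamma\le1/\epsilon$.
\end{lemma}

\begin{lemma}\label{row}
Define $\ell_n$ by $\ell_n(Z_1)=\E[\Lambda_n\mid Z_1]$. Then $\sup_{\mu\in\cM}\|\ell_n-1\|_1\to0$.
\end{lemma}

Companions belong to the class with $M$ replaced by $1/\epsilon$. Each is a mixture with weight $\epsilon$ on $\gamma$, so $m$ observations from companions contain $b\sim\mathrm{Bin}(m,\epsilon)$ Gaussian ones. The binomial theorem gives
\begin{equation}\label{bin}
\E\frac{b!}{(b+k)!}\le\epsilon^{-k}\frac{m!}{(m+k)!},\qquad\text{and hence}\qquad \E(b+1)^{-a}\le C(m+1)^{-a}\quad(0<a\le2).
\end{equation}

\subsection{Replacing the First Observation}

A sample from $\mu$ need not contain any Gaussian observation. The following proposition supplies one, and it is the core of the paper.

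\begin{proposition}\label{absorb}
$\sup_{\mu\in\cM}\|P_{n+1}-P_n*Q_1\|\to0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The norm is nonincreasing in $n$ and is at most $\E|\Lambda_{n+1}-\Lambda_n|$. Let $\Av$ denote the average over $N\le n<2N$. It suffices to show that, for any sequence $N\to\infty$ and any accompanying sequence in $\cM$,
\begin{equation}\label{goal}
\Av\E|\Lambda_{n+1}-\Lambda_n|\to0
\end{equation}
along a subsequence.

\medskip\noindent\emph{Step 1: entropy increments.}
Let $H_n=\Ent(\Lambda_n)$, which is finite, and let $L_t=\min(L,t)$ for $t\ge1$. By the $L^q$ bound, $\eta_t=\sup_\cM\E[L\log(L/L_t)]$ and $\sup_\cM\E(L-L_t)$ tend to zero as $t\to\infty$. Put
\[
g=L(Z_{n+1})\Lambda_n,\qquad g'=L_t(Z_{n+1})\Lambda_{n+1}.
\]
We have $\E[g\mid T_{n+1}]=\Lambda_{n+1}$ and $\E g'=\E[L_t\ell_{n+1}]\le1+t\|\ell_{n+1}-1\|_1$. The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ therefore gives
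\begin{equation}\label{incr}
0\le\E(\sqrt g-\sqrt{g'})^2\le H_n-H_{n+1}+\eta_t+t\|\ell_{n+1}-1\|_1.
\end{equation}
Sum over $n$, apply Lemma \ref{row}, and let $t\to\infty$. This shows that $\sup_\cM H_n/n\to0$.

Averaging \eqref{incr} and using the Cauchy--Schwarz inequality now gives $\limsup\Av\E|g-g'|\le2\sqrt{\eta_t}$. Also
\[
L_1(Z_{n+1})|\Lambda_{n+1}-\Lambda_n|\le|g-g'|+(L-L_t)(Z_{n+1})\Lambda_n.
\]
Letting $t\to\infty$ once more, we obtain
\begin{equation}\label{open}
\Av\E\big[L_1(Z_{n+1})\,|\Lambda_{n+1}-\Lambda_n|\big]\to0.
\end{equation}
The rest of the proof removes the weight $L_1$.

\medskip\noindent\emph{Step 2: a random distance between frames.}
Let $\mathbb K$ be the field of real algebraic numbers. Let $\mathbb H$ be the space of finitely supported sequences over $\mathbb K$, with the usual inner product. A \emph{frame} is a finite orthonormal subset of $\mathbb H$, possibly empty. There are countably many frames. Put $V(a)=\sum_ia_iZ_i$ and $T(\fA)=\sum_{a\in\fA}\tau(V(a))$.

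The first coordinate of $T_n$ is $n$, so there is one Borel function $\Lambda$ with $\Lambda_n=\Lambda(T_n)$ for all $n$. Let $T_n'$ be built from an independent Gaussian sequence $Z_i'$, and let $\E'$ integrate over that sequence. Define
\[
D(\fA,\fB)=\Av\E'\big|\Lambda(T'_n+T(\fA))-\Lambda(T'_n+T(\fB))\big|.
\]
This is a random pseudometric with $\E D(\fA,\fB)\le2$. The left side of \eqref{goal} is $\E D(\{a\},\emptyset)$, for any unit vector $a$.

We claim that if the unit vector $a$ is orthogonal to $\fA$ and $\fB$, then
\begin{equation}\label{transl}
\E\big|D(\fA\cup\{a\},\fB\cup\{a\})-D(\fA,\fB)\big|\to0.
\end{equation}
Let $F_n$ be the absolute difference in the definition of $D(\fA,\fB)$, and let $\mathcal V=\sigma(T(\fA),T(\fB))$. The variable $F_n$ is symmetric in $Z'_1,\dots,Z'_n$ and is at most the larger of two likelihood ratios. Hence $\Ent(F_n)\le H_{n+|\fA|}+H_{n+|\fB|}+2=o(n)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. We apply this conditionally on $\mathcal V$ and then use Pinsker's inequality:
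\[
\E\big|\E[F_n\mid\mathcal V,Z_1']-\E[F_n\mid\mathcal V]\big|\le\{2\,\E F_n\,\Ent(F_n)/n\}^{1/2}\to0.
\]
The vector $V(a)$ is independent of $\mathcal V$ and can play the role of $Z'_1$. Shifting $n$ by one changes $\Av$ by at most $4/N$ in $L^1$. This proves \eqref{transl}.

Since $L\le tL_1+(L-L_t)$, \eqref{open} gives $\E[L(V(a))\min\{D(\{a\},\emptyset),1\}]\to0$. By \eqref{transl} and the triangle inequality, $D(\fA,\emptyset)\le\sum_{a\in\fA}D(\{a\},\emptyset)+o_P(1)$. The product $\prod_{a\in\fA}L(V(a))$ is bounded in $L^q$, and $D(\fA,\emptyset)$ is a function of $T(\fA)$. Therefore, for every frame $\fA$,
\begin{equation}\label{null}
\E\big[\Lambda(T(\fA))\min\{D(\fA,\emptyset),1\}\big]=\E\Big[\prod_{a\in\fA}L(V(a))\min\{D(\fA,\emptyset),1\}\Big]\to0.
\end{equation}

\medskip\noindent\emph{Step 3: the limit defines a group.}
Pass to a subsequence along which the countable array $D$ converges in law. In the limit write $\fA\sim\fB$ when $D(\fA,\fB)=0$. This is a random equivalence relation with the following properties, of which the first two hold almost surely.
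\begin{itemize}
\item[(R1)] Frames with the same span and the same sum are equivalent.
\item[(R2)] If $\fC$ is orthogonal to $\fA$ and $\fB$, then $\fA\sim\fB$ if and only if $\fA\cup\fC\sim\fB\cup\fC$.
\item[(R3)] For each $\eta>0$ there are integers $r,m$ with the following property. Let $a$ be a unit vector, and let $\fC_1,\dots,\fC_m$ be frames of size $r$ orthogonal to each other and to $a$. Then with probability at least $1-\eta$, $\{a\}\cup\fC_l\sim\emptyset$ for some $l$.
\end{itemize}
Property (R1) holds because such frames have the same $T$, and (R2) follows from \eqref{transl}.

For (R3), choose $r$ with $\sup_\cM\|\ell_{r+1}-1\|_1\le\eta/8$. Given $V(a)$, the variables $\Lambda(T(\{a\}\cup\fC_l))$ are independent with mean $\ell_{r+1}(V(a))$. With probability at least $1-\eta/2$, this mean is at least $1/2$ and their conditional $q$th moment is at most $4M^{q(r+1)}/\eta$. On that event, H\"older's inequality shows that each variable exceeds $1/4$ with conditional probability bounded below in terms of $(q,M,\eta)$. So for a large $m=m(q,M,\eta)$, one of them exceeds $1/4$ with probability at least $1-\eta$. By \eqref{null},
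\[
\liminf\mathbb P\big\{\min_lD(\{a\}\cup\fC_l,\emptyset)\le\delta\big\}\ge1-\eta\quad\text{for every }\delta>0,
\]
and (R3) follows from the portmanteau theorem.

Let $\eta\to0$ in (R3), apply the result to the elements of a frame in turn, and use (R2). Almost surely, every frame $\fA$ then has an inverse: a frame $\fC$ with $\fA\cup\fC\sim\emptyset$, which can be taken orthogonal to $\fA$ and to any given finite set. An inverse of $\fC$ is equivalent to $\fA$, by (R2). So every class has a representative orthogonal to any given finite set.

Suppose $\fA\sim\fA'$ and $\fB\sim\fB'$, with $\fA\perp\fB$ and $\fA'\perp\fB'$. Choosing $\fB''\sim\fB$ orthogonal to $\fA$ and $\fA'$ gives
\[
\fA\cup\fB\sim\fA\cup\fB''\sim\fA'\cup\fB''\sim\fA'\cup\fB'.
\]
Thus the classes form an abelian group, in which $[\fA]+[\fB]=[\fA\cup\fB]$ for $\fA\perp\fB$. Write $\chi(a)=[\{a\}]$.

\medskip\noindent\emph{Step 4: $\chi$ is constant.}
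Let $w_0,w_1,w_2$ be the standard basis of $\mathbb K^3$, and let $w_{3+i}=\frac23\one-w_i$ for $i=0,1,2$. These are two orthonormal bases with the same sum. By (R1), every linear isometry $\iota:\mathbb K^3\to\mathbb H$ satisfies
\begin{equation}\label{six}
\chi(\iota w_0)+\chi(\iota w_1)+\chi(\iota w_2)=\chi(\iota w_3)+\chi(\iota w_4)+\chi(\iota w_5).
\end{equation}
For $1\le j\le5$ choose $\theta_j\in\mathbb Q^3$ with $\langle\theta_j,w_0\rangle=1$ and $\langle\theta_j,w_j\rangle=0$. Fix $c_*>0$ with $c_*^2\sum_j|\theta_j|^2<1$.

A \emph{$k$-box} consists of mutually orthogonal $y,u_1,\dots,u_k\in\mathbb H$ with $|u_j|\le c_*$ and $|y|^2+\sum_j|u_j|^2=1$. Its vertices are the unit vectors $y\pm u_1\pm\dots\pm u_k$. Put
\[
\partial(y;u_1,\dots,u_k)=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,\chi\Big(y+\sum_j\sigma_ju_j\Big).
\]
We show by downward induction on $k$ that, almost surely, $\partial$ vanishes on all $k$-boxes for $1\le k\le5$.

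Take a $5$-box. The matrix $I-\sum_j|u_j|^2\theta_j\theta_j\T$ is positive definite, and its first diagonal entry is $|y|^2$. By Cholesky factorization it is the Gram matrix of a linear map $\iota_0:\mathbb K^3\to\{u_1,\dots,u_5\}^\perp$ with $\iota_0w_0=y$. Each map
\[
\iota_\sigma w=\iota_0w+\sum_j\sigma_j\langle\theta_j,w\rangle u_j
\]
is then an isometry. For $j\ge1$, $\iota_\sigma w_j$ does not depend on $\sigma_j$. Multiply \eqref{six} for $\iota_\sigma$ by $\sigma_1\cdots\sigma_5$ and sum over $\sigma$. Only the terms with $w_0$ survive, and they give $\partial(y;u_1,\dots,u_5)=0$.

Now let $1\le k\le4$, and suppose that $\partial$ vanishes on $(k+1)$-boxes. Fix $u_2,\dots,u_k$. Two admissible centers for $u,u_2,\dots,u_k$ at distance at most $2c_*$ have the form $y\pm u'$ with $y\perp u'$. Their values of $\partial$ differ by $\partial(y;u,u_2,\dots,u_k,u')=0$. Any two admissible centers are joined by a chain of such steps. So $h(u)=\partial(y;u,u_2,\dots,u_k)$ does not depend on $y$.

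The function $h$ is odd. If $u\perp u'$, $|u+u'|\le c_*$ and $y\perp u,u'$, telescoping gives
\[
\partial(y;u+u',\dots)=\partial(y+u';u,\dots)+\partial(y-u;u',\dots),
\]
so that $h(u+u')=h(u)+h(u')$. For positive rationals $\kappa,\kappa'$ with $\kappa+\kappa'\le1$, choose $w\perp u,u_2,\dots,u_k$ with $|w|^2=\kappa\kappa'|u|^2$. Then $\kappa u+w\perp\kappa'u-w$, and
\begin{equation}\label{add}
h((\kappa+\kappa')u)=h(\kappa u+w)+h(\kappa'u-w)=h(\kappa u)+h(\kappa'u).
\end{equation}

Fix $u$ and $\eta>0$. Take $r,m$ from (R3), and put $J=2m^{16}+2$ and $u_*=u/J!$. For $1\le j\le J$ choose a box that defines $h(ju_*)$. Choose $\fC_1,\dots,\fC_m$ as in (R3), orthogonal to all vertices of these boxes. Call $j$ good if at every vertex of its box $\chi$ takes one of the values $-[\fC_1],\dots,-[\fC_m]$. Each $j$ is good with probability at least $1-16\eta$. By Markov's inequality, with probability at least $1-32\eta$ there are at least $m^{16}+1$ good indices.

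Over the good indices, $h(ju_*)$ takes at most $m^{16}$ values. So on this event $h(iu_*)=h(ju_*)$ for some $i<j\le J$. By \eqref{add}, $(j-i)h(u_*)=0$, and therefore $h(u)=J!\,h(u_*)=0$. Since $\eta$ is arbitrary and there are countably many boxes, the induction is complete.

The case $k=1$ says that $\chi(a)=\chi(a')$ whenever $|a-a'|\le2c_*$. Hence $\chi$ is constant.

\medskip\noindent\emph{Step 5: conclusion.}
Let $a\perp a'$ be unit vectors. By Step 4, $D(\{a\},\{a'\})\to0$ in probability along the subsequence. Since $L(V(a'))$ has mean one and is independent of $V(a)$,
\[
\E\min\{D(\{a\},\emptyset),1\}\le\E\Big[L(V(a'))\big(\min\{D(\{a\},\{a'\}),1\}+\min\{D(\{a'\},\emptyset),1\}\big)\Big].
\]
The right side tends to zero, by the $L^q$ bound and \eqref{null}. Finally $D(\{a\},\emptyset)\le1+\Av\ell_{n+1}(V(a))$, which is uniformly integrable by Lemma \ref{row}. So $\E D(\{a\},\emptyset)\to0$, which is \eqref{goal}.
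\end{proof}

\subsection{Proof of Theorem \ref{four}}

Let $\tilde P_n$ correspond to the companion of $\mu$, and let $\delta_n=\sup_\cM\|P_n-\tilde P_n\|$. Fix $r$. By Proposition \ref{absorb}, $P_n$ and $\tilde P_n$ are uniformly within $o(1)$ of $P_{n-r}*Q_r$ and $\tilde P_{n-r}*Q_r$ respectively.

Pass between the latter two laws by replacing one observation at a time. After $j$ replacements there are $r+b_j$ Gaussian observations, where $b_j\sim\mathrm{Bin}(j,\epsilon)$. We have $\sum_{j\ge0}\mathbb P(b_j=i)=1/\epsilon$ for each $i$. Lemma \ref{bath} with $\Delta=0$ therefore bounds the total cost by
\[
C\sum_{j\ge0}\E(r+b_j)^{-3/2}=\frac C\epsilon\sum_{i\ge0}(r+i)^{-3/2}\le C'r^{-1/2}.
\]
As $r$ is arbitrary, $\delta_n\to0$.

For the rate put $\omega_n=P_n-\tilde P_n$, $i=\lfloor n/2\rfloor$ and $j=\lceil n/2\rceil$. Then
\[
\omega_n=\omega_i*\omega_j+\omega_i*\tilde P_j+\tilde P_i*\omega_j.
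\]
By Lemma \ref{bath} and \eqref{bin}, $\|\omega_i*\tilde P_j\|\le i\|\omega_1*\tilde P_j\|\le Cn^{-1/2}$, and likewise for the last term. For $n$ so large that $\delta_i\le1/2$, this gives $\sqrt n\,\delta_n\le2^{-1/2}\sqrt j\,\delta_j+C$. By induction, $\delta_n\le Cn^{-1/2}$.

Next compare the companions of $\mu$ and $\mu'$, again one observation at a time. By Lemma \ref{bath} and \eqref{bin}, each of the $n$ steps costs at most $C(\Delta n^{-1}+n^{-3/2})$. This proves the upper bound.

For the lower bound, assume $\Delta>0$ and take $B=(\Gamma-\Gamma')/\Delta$. By \eqref{W} and the Cauchy--Schwarz inequality,
\[
\Delta=\int W_n(B)\,d(P_n-P'_n)\le C\|P_n-P_n'\|^{1/2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{llt}}

The companion has the same $\Gamma$, and $\delta_n\to0$. So we may assume that $\epsilon\le L\le1/\epsilon$, and then $\epsilon I\preceq\Gamma\preceq I/\epsilon$. Put $f=L-1$, $\Gamma_z=I+z(\Gamma-I)$ and $B_z=I-\Gamma_z^{-1}$. We work under the Gaussian law and compare the random functions
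\[
F(z)=\E\Big[\prod_{i\le n}\{1+zf(Z_i)\}\Bigm|T_n\Big],\qquad
G(z)=\exp\big\{\tfrac12W_n(B_z)-\tfrac12(\log\det\Gamma_z-\tr B_z)\big\}.
\]
Note that $F(1)=\Lambda_n$.

\medskip\noindent\emph{Step 1: uniform analyticity.}
Let $x\in[0,1]$ and $1\le k\le n$. Then $F^{(k)}(x)$ is $n!/(n-k)!$ times the density of the statistic formed from $k$ observations with signed law $f\gamma$ and $n-k$ observations with law $(1+xf)\gamma\ge\epsilon\gamma$. Distribute the $b\sim\mathrm{Bin}(n-k,\epsilon)$ Gaussian observations evenly among the $k$ signed ones. Each group has at least $(b+k)/(2k)$ members. Lemma \ref{bath} and \eqref{bin} give
\[
\E\frac{|F^{(k)}(x)|}{k!}\le\binom nk\E\Big(\frac{2Ck}{b+k}\Big)^k\le\Big(\frac{2eC}{\epsilon}\Big)^k.
\]
Hence $\E|F(z)|\le2$ on a connected complex neighborhood $\Omega$ of $[0,1]$ that depends only on $(q,M)$.

Shrink $\Omega$ so that the eigenvalues of $\Gamma_z$ have real part at least $\epsilon/2$. Then $\|B_z\|_F\le C\|\Gamma-I\|_F$ and $|\log\det\Gamma_z-\tr B_z|\le C\|\Gamma-I\|_F^2$. By \eqref{W}, the exponent of $G(z)$ is bounded in $L^1$ on $\Omega$.

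By the mean value property and Montel's theorem, the laws of $F-G$ are tight in the space of holomorphic functions on $\Omega$, uniformly in $n$ and $\mu$. Apply the identity theorem to subsequential limits. Along any sequence, $F-G\to0$ in probability at every point of $[0,1]$ if and only if each of its Taylor coefficients at $0$ tends to zero in probability.

\medskip\noindent\emph{Step 2: fixed $\mu$.}
Let $\mu$ and $x\in[0,1]$ be fixed. The law of $S_n$ is absolutely continuous for $n>d$. By Prokhorov's theorem (F4 in Appendix \ref{app:aux}), $F(x)$ differs by $o_P(1)$ from the ratio of the $\cN(0,\Gamma_x)$ and $\cN(0,I)$ densities at $S_n$. By the law of large numbers, $W_n(B_x)=\langle S_n,B_xS_n\rangle-\tr B_x+o_P(1)$. So $F(x)-G(x)\to0$ in probability, and by Step 1 the same holds for the Taylor coefficients.

\medskip\noindent\emph{Step 3: uniformity.}
Fix $k\ge1$ and let $n\ge k$. The $k$th Taylor coefficient of $F$ is
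\[
a_k=\binom nk\E[f(Z_1)\cdots f(Z_k)\mid T_n].
\]
Define $a_k^*$ in the same way from $f_*=(\Pi_3+\Pi_4)f$. Split the sample into $k$ nearly equal groups, each containing one of $Z_1,\dots,Z_k$, and condition first on the statistics of the groups. Lemma \ref{bath} with exponent $2$ gives
\[
\|a_k\|_2+\|a_k^*\|_2\le C_k,\qquad\|a_k-a_k^*\|_2\le C_kn^{-1/2}.
\]
The $k$th coefficient $g_k$ of $G$ is a universal polynomial in the variables $W_n((\Gamma-I)^j)$, $1\le j\le k$, and the numbers $\tr(\Gamma-I)^j$, $2\le j\le k$. By \eqref{W} and hypercontractivity, every moment of the Gaussian polynomial $a_k^*-g_k$ is bounded uniformly in $n$ and $\mu$. Thus
\[
e_\mu(n)=\E(a_k^*-g_k)^2
\]
is uniformly bounded, and by Step 2 it tends to zero for each fixed $\mu$.

All the sequences $e_\mu(\cdot)$ lie in one finite dimensional vector space, which depends only on $k$. To see this, expand the square.
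\begin{itemize}
\item We have $\E(a_k^*)^2=\binom nk^2\E\prod_{i\le k}f_*(Z_i)f_*((OZ)_i)$ with $O$ Haar in $\cO_n$. By Wick's formula, the expectation given $O$ is a polynomial of degree at most $4k$ in $(O_{ij})_{i,j\le k}$, with coefficients that do not depend on $n$. So $\E(a_k^*)^2$ is a linear combination of finitely many sequences that do not involve $\mu$ or $d$.
\item Since $g_k$ is a function of $T_n$, we have $\E(a_k^*g_k)=\binom nk\E[f_*(Z_1)\cdots f_*(Z_k)g_k]$. Expand the sums in $W_n$ and group the terms by their pattern of equal indices. This shows that $\E(a_k^*g_k)$ and $\E g_k^2$ are Laurent polynomials in $n$, with degrees bounded in terms of $k$.
\end{itemize}
A bounded subset of a finite dimensional space of null sequences is precompact in the supremum norm, so its members tend to zero uniformly. Hence $\sup_\mu e_\mu(n)\to0$. By Step 1, $\Lambda_n-G(1)\to0$ in $Q_n$-probability along every sequence $\mu_n$. Since $\log G(1)=O_P(1)$, this is \eqref{LR} under $Q_n$.

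\medskip\noindent\emph{Step 4: contiguity and total variation.}
As $\log\Lambda_n$ is tight under $Q_n$, $P_n(E_n)\to0$ implies $Q_n(E_n)\to0$. Conversely, suppose that $Q_n(E_n)\to0$. The functions $z\mapsto\E[F(z)1_{E_n}]$ are bounded on $\Omega$, and their Taylor coefficients are at most $C_kQ_n(E_n)^{1/2}$ in modulus. So they tend to zero on $\Omega$, and $z=1$ gives $P_n(E_n)\to0$. It follows that \eqref{LR} also holds under $P_n$.

Finally, $\|P_n-Q_n\|=2\E(1-G(1))_++o(1)$. Each moment of $W_n(B)$ is a uniformly bounded Laurent polynomial in $n$ of bounded degree. For fixed $\mu$ it converges to the corresponding moment of $\langle S,BS\rangle-\tr B$, where $S\sim\cN(0,I)$. By the argument of Step 3 this convergence is uniform. The limiting variables are uniformly subexponential, so the method of moments applies along subsequences. We may therefore replace $W_n(B)$ by $\langle S,BS\rangle-\tr B$ in $2\E(1-G(1))_+$, which gives $\|\cN(0,\Gamma)-\cN(0,I)\|$. \qed

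\section{Numerical Examples}\label{sec:ex}

We evaluate Corollary \ref{cor} for $s\sim\sqrt p$, the regime simulated in \cite{NLC}. The values come from the formula, not from simulation. Let $\beta_0$ be a unit vector with $s$ nonzero entries of equal magnitude, supported on $S$. Put $Z=X\T\beta_0$ and $U=\{2(p-s)\}^{-1/2}\sum_{j\notin S}(X_j^2-1)$.
\[
\begin{array}{lcc}
\text{Response}&\vartheta&\nu_*\\\hline
Z+\sin Z+\cN(0,1)&(\frac32-\frac12e^{-2}-e^{-1})/(1+e^{-1/2})^2&4.40\\
\sign Z&\pi/2-1&5.33\\
\sign\big(\sum_{j\in S}\sign X_j\big),\ s\text{ odd}&\pi^2/4-1&10.55\\
\sign(Z+U)&\pi-1&14.48
\end{array}
\]
The first response is one of the models in \cite{NLC}. The other three are deterministic, and the last two are not SIMs. In the last, the response depends on all $p$ predictors although $\beta_*$ is $s$-sparse. The conditional independence of the inactive predictors and the response, on which the proofs in \cite{NLC,Wai} rest, fails there.

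\section{Discussion}\label{sec:disc}

For a Gaussian design and a binary response, the effect of misspecification on the least squares statistics is described by \eqref{LR}. It is a reweighting whose logarithm is bounded in probability and depends on the response only through four moments of $YX$. It can change limiting distributions, but it cannot move a threshold at which a probability jumps from zero to one.

There are three limitations. First, Proposition \ref{absorb} is proved by compactness, so we have no explicit value for the constant $C$ in Theorem \ref{four}. Second, real-valued responses that are deterministic or have heavier than Gaussian tails are covered only after a transformation. This includes the cubic and hyperbolic sine models of \cite{NLC}. Third, the regression results use Gaussian designs and concern procedures based on first and second sample moments. Other losses, such as the logistic loss, are not invariant under rotations of the sample and need a different argument.

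\appendix

\section{Auxiliary Lemmas}\label{app:aux}

We use the following known results.
\begin{itemize}
\item[(F1)] \emph{Hypercontractivity} \cite{BGL}. For $1<q\le2$, $\|U_{\sqrt{q-1}}f\|_2\le\|f\|_q$. Hence $\|\Pi_jf\|_2\le(q-1)^{-j/2}\|f\|_q$. A polynomial $g$ of degree at most $k$ satisfies $\|g\|_a\le(a-1)^{k/2}\|g\|_2$ for $a\ge2$.
\item[(F2)] \emph{Anticoncentration} \cite{CW}. A nonzero polynomial $g$ of degree at most four satisfies $\gamma(|g|\le\delta\|g\|_2)\le C_0\delta^{1/4}$, with $C_0$ absolute.
\item[(F3)] \emph{The de Bruijn identity and the Stam--Blachman inequality} \cite{BGL,Bla}. Let $\mathcal I(\ell)=\int|\nabla\ell|^2/\ell\,d\gamma$. A probability density $\ell$ relative to $\gamma$ with finite entropy satisfies
\[
\Ent(\ell)-\Ent(U_{e^{-t}}\ell)=\int_0^t\mathcal I(U_{e^{-u}}\ell)\,du.
\]
Let $x_b$ be independent centered vectors with densities $\ell^{(b)}$, and let $\sum_ba_b^2=1$. Then the density $\ell$ of $\sum_ba_bx_b$ satisfies $\mathcal I(\ell)\le\sum_ba_b^2\mathcal I(\ell^{(b)})$.
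\item[(F4)] \emph{Prokhorov's theorem} \cite{Pro,BC}. Consider i.i.d.\ centered vectors in a fixed dimension with a finite invertible covariance. If some partial sum has a nonzero absolutely continuous component, the central limit theorem holds in total variation.
\end{itemize}

\section{Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{white}]
By an affine change assume $\gamma_0=\gamma$, and write $L=d\mu/d\gamma$. Let $m$ and $A$ be the mean and covariance of $\mu$. By (F1), $|m|+\|A-I\|_F\le C$. By H\"older's inequality, every slab of width $2\delta$ has $\mu$-measure at most $M\delta^{1-1/q}$, so $A\succeq cI$.

Let $g=d\cN(m,A)/d\gamma$. These bounds show that the quadratic polynomial $\log g$ has bounded mean and variance under $\gamma$. By (F1), $\int g^{-\delta}d\gamma\le2$ for all $0\le\delta\le\delta_0(q,M)$. For $q'\in(1,q)$ close enough to $1$, H\"older's inequality gives
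\[
\int(L/g)^{q'}g\,d\gamma\le M^{q'}\Big(\int g^{-(q'-1)q/(q-q')}d\gamma\Big)^{1-q'/q}\le2M^{q'}.
\]
Now apply the map $v\mapsto A^{-1/2}(v-m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bath}]
The case $r=1$ follows from (F1). For $r\ge2$, $f\in L^2$ and $O$ Haar in $\cO_r$,
\[
\|A_rf\|_2^2=\E f(Z_1)f((OZ)_1)=\sum_j\E(O_{11}^j)\|\Pi_jf\|_2^2.
\]
Here $O_{11}=1/r+(1-1/r)R$, where $R$ is a coordinate of a uniform unit vector in $\R^{r-1}$. The variable $R$ is symmetric, with $\E R^{2k}\le(2k-1)!!\,(r-1)^{-k}$. Hence $|\E O_{11}^j|\le C_kr^{-k}$ for all $j\ge2k-1$. The choice $k=2$ gives the first inequality.

Fix $q_0\in(1,q)$. The operator $A_r(I-\Pi_{\le2k})$ has norm at most $C_kr^{-k/2}$ on $L^2$, and at most $C_k$ on $L^{q_0}$ by (F1). By Riesz--Thorin interpolation, its norm on $L^q$ is at most $Cr^{-3/2}$ for a large $k=k(q)$. The components of degrees $5,\dots,2k$ contribute at most $Cr^{-3/2}\|f\|_q$, by (F1) and the bound $|\E O_{11}^j|\le Cr^{-3}$ for $j\ge5$. This proves the second inequality.

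Finally, $(P_1-P_1')*Q_{r-1}$ has density $A_r(L-L')$ relative to $Q_r$, and $\Pi_{\le2}(L-L')=0$. The last claim now follows from \eqref{Delta}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{match}]
Recall that $L_t=\min(L,t)$. For $t\ge1$ we have $1=\E L\le t\E L_1+M^qt^{1-q}$, so $\E L_1\ge c$. By (F2) there is $\epsilon_0(q,M)>0$ with $\E(L_1|g|)\ge2\epsilon_0\|g\|_2$ for all polynomials $g$ of degree at most four. The left side is the support function of the compact convex set $\{\Pi_{\le4}(hL_1):|h|\le1\}$. This set therefore contains the ball of radius $2\epsilon_0$ in the space of such polynomials.

For $q_0\in(1,q)$, $\|L-L_t\|_{q_0}\to0$ uniformly as $t\to\infty$. So by (F1) we can fix $t=t(q,M)\ge1$ with $\|\Pi_{\le4}(L-L_t)\|_2\le\epsilon_0$. Choose $|h|\le1$ with $\Pi_{\le4}(hL_1)=\Pi_{\le4}(L-L_t)-\epsilon_0$, and put
\[
\tilde L=\epsilon_0+L_t+hL_1.
\]
Then $\Pi_{\le4}\tilde L=\Pi_{\le4}L$ and $\epsilon_0\le\tilde L\le\epsilon_0+t+1$.
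\end{proof}

\begin{proof}[Proof of Lemma \ref{row}]
The function $\ell_n$ is the density of $\sum_io_iv_i$, where $v_i\sim\mu$ and $o$ is the first row of an independent Haar element of $\cO_n$. We have $\E\sum_i|o_i|^3=O(n^{-1/2})$, and $\sqrt n(o_1,o_2,o_3)$ converges to $\cN(0,I_3)$ with all moments. Fix $\rho\in(0,1)$.

We first treat the smoothed density. Since $\Pi_1L=\Pi_2L=0$, (F1) gives $\|U_aL-1\|_1\le C|a|^3$ for $|a|\le1$. In the vector $\rho^2\sum_io_iv_i+(1-\rho^4)^{1/2}Z_0$, with an independent $Z_0\sim\gamma$, replace the $v_i$ by Gaussians one at a time. The $i$th step costs at most $\|U_aL-1\|_1$ for some $|a|\le|o_i|(1-\rho^4)^{-1/2}$. Hence
\begin{equation}\label{smooth}
\|U_{\rho^2}\ell_n-1\|_1\le C_\rho n^{-1/2}.
\end{equation}

To remove the smoothing, put $\mathcal J(\ell)=\Ent(\ell)-\Ent(U_\rho\ell)$. Jensen's inequality gives $\E[\ell\log U_{\rho^2}\ell]\ge\Ent(U_\rho\ell)$. By Pinsker's inequality, $\|\ell-U_{\rho^2}\ell\|_1^2\le2\mathcal J(\ell)$.

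Split $o$ into blocks $o_{(b)}$ of length three and at most two blocks of length one. Its law is unchanged when independent Haar elements of $\cO_3$ act on the triples. Introduce these rotations and condition on $o$. The sum becomes $\sum_b|o_{(b)}|x_b$, where the $x_b$ are independent and centered, with densities satisfying $\|\ell^{(b)}\|_q\le M^3$. By (F3) and convexity,
\begin{equation}\label{blocks}
\|\ell_n-U_{\rho^2}\ell_n\|_1^2\le2\,\E\sum_b|o_{(b)}|^2\mathcal J(\ell^{(b)}).
\end{equation}

Consider a triple, and let $\kappa$ be the cosine of its angle with $(1,1,1)$. For $|g|\le1$,
\[
\E[(\ell^{(b)}-U_\rho\ell^{(b)})g]=\E[L(Z_1)L(Z_2)L(Z_3)\bar g],
\]
where $\bar g$ is the average of $(g-U_\rho g)(\sum_{i\le3}u_iZ_i)$ over $u$ in the $\cO_3$-orbit of $o_{(b)}/|o_{(b)}|$. We have $|\bar g|\le2$ and, with $\theta$ a uniform angle,
\[
\|\bar g\|_2^2\le\sup_j\,(1-\rho^j)^2\,\E|\kappa^2+(1-\kappa^2)\cos\theta|^j.
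\]
For fixed $\eta>0$ this tends to zero as $\rho\to1$, uniformly over $|\kappa|\le1-\eta$. By H\"older's inequality so does $\|\ell^{(b)}-U_\rho\ell^{(b)}\|_1$. So does $\mathcal J(\ell^{(b)})$, because entropy is uniformly continuous in $L^1$ on $L^q$-bounded sets of densities.

All other blocks have $\mathcal J(\ell^{(b)})\le C$. Their expected total weight in \eqref{blocks} tends to $\eta$, since for a standard Gaussian triple $\kappa$ is uniform on $[-1,1]$ and independent of the norm. Combine \eqref{smooth} and \eqref{blocks}, and let $n\to\infty$, $\rho\to1$ and $\eta\to0$, in that order.
\end{proof}

\section{LASSO Support Recovery}

\begin{proof}[Proof of Theorem \ref{reg} and Remark \ref{rem}]
In case i, $\mathbb P(YX\in E)\le\mathbb P(X\in E)+\mathbb P(-X\in E)$ for every Borel set $E$. So $v=YX$ satisfies Assumption \ref{ass} with $q=M=2$. It has mean $m=\Sigma\beta_*$ and covariance $A=\Sigma-mm\T$.

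By Lemma \ref{white} and Theorem \ref{llt}, $(\X\T\X,\X\T\Y/\sqrt n)$ is mutually contiguous with $(uu\T+W,u)$. Here $u\sim\cN(\sqrt n\,m,A)$, and $W$ is an independent Wishart matrix with $n-1$ degrees of freedom and scale $A$.

Under \eqref{lin}, $Y^\circ\sim\cN(0,1)$, and $X$ given $Y^\circ$ is $\cN(Y^\circ m,A)$. Given $R=|\Y^\circ|$, the statistic $(\X\T\X,\X\T\Y^\circ/R)$ has the same representation with $u\sim\cN(Rm,A)$. Now $\beta_*\T\Sigma\beta_*\le2/\pi$ because $|Y|=1$, so $m\T A^{-1}m\le2/(\pi-2)$. Also $R-\sqrt n=O_P(1)$. The two laws of $(R,u,W)$ thus differ by a Gaussian shift that is bounded in probability, and they are mutually contiguous. The claim in Remark \ref{rem} follows, since a rotation invariant law of the sample is determined by the law of its Gram matrix.

In case ii, let $q=1+\min(1,2/K^2)$. The density of $(X,Y)$ relative to $\cN(0,\Sigma)\otimes\cN(0,1)$ has $q$th moment at most
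\[
(\sqrt{2\pi}K)^{q-1}\E e^{(q-1)Y^2/2}\le2(\sqrt{2\pi}K)^{q-1}.
\]
Multiply $(X,Y)$ by an independent random sign. This preserves the bound and the Gram matrix. The resulting vector has the mean and covariance of $(X,Y^\circ)$, so Lemma \ref{white} and Theorem \ref{llt} apply.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{reg} we may work under \eqref{lin}, where we use the optimality conditions as in \cite{Wai}. Rescale so that $e=\beta_*$ is a unit vector and $\xi^2\to\vartheta$. Let $S$ be its support, $A=\X_S\T\X_S/n$ and $\lambda=t/\sqrt s$. Since $s/n\to0$, $A-I$ tends to zero in operator norm, in probability.

Put $u=A^{-1}\X_S\T\boldsymbol\varepsilon/n$ and $u'=A^{-1}e$. A solution with the correct signed support exists if and only if $\check\beta=e+\xi u-tu'$ has the signs of $e$ and
\[
\max_{j\notin S}|\X_j\T r_t|\le nt/\sqrt s,\qquad r_t=\xi P\boldsymbol\varepsilon+t\X_Su',
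\]
where $P$ projects onto the orthogonal complement of the columns of $\X_S$.

For independent $\zeta_j\sim\cN(0,I_2)$ we have $\max_{j\le k}\langle\theta,\zeta_j\rangle=\{1+o_P(1)\}|\theta|\sqrt{2\log k}$, uniformly in $\theta\in\R^2$. The upper bound follows from the size of $\max_j|\zeta_j|$, and the lower bound from a finite net of directions. Put $b(t)=\{2(\vartheta+t^2)/\nu\}^{1/2}$.

The vectors $P\boldsymbol\varepsilon$ and $\X_Su'$ are orthogonal, have squared norms $n\{1+o_P(1)\}$, and are independent of $\X_{S^c}$. So the inequality above reads $\{1+o_P(1)\}b(t)\le t$, uniformly in $t$.

Next, $\langle e,u\rangle=o_P(1)$ and $\langle e,u'\rangle=1+o_P(1)$. Let $u_\perp,u'_\perp$ be the components orthogonal to $e$. By block inversion, $-u'_\perp/\langle e,u'\rangle$ is the coefficient vector in the regression of $\X_Se$ on the other $s-1$ orthogonal directions. Hence $|u'_\perp|^2=\{1+o_P(1)\}s/n$. Given $\X_S$, $u\sim\cN(0,A^{-1}/n)$. So $(u_\perp,u'_\perp)$ has Gram matrix $(s/n)\{I_2+o_P(1)\}$.

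The law of this pair is invariant under rotations fixing $e$. It is therefore the law of $n^{-1/2}(I-ee\T)\zeta\{I_2+o_P(1)\}$, with $\zeta$ a standard Gaussian $s\times2$ matrix. It follows that, uniformly in $t$,
\[
\min_{j\in S}\sqrt s\,\sign(e_j)\check\beta_j=1-t-\sqrt\alpha\,b(t)+(1+t)\,o_P(1).
\]

The sign condition confines $t$ to a bounded interval, on which the limiting conditions are $b(t)\le t$ and $t+\sqrt\alpha\,b(t)\le1$. The first holds exactly when $\nu>2$ and $t\ge t_0=\{2\vartheta/(\nu-2)\}^{1/2}$. The left side of the second is increasing in $t$ and equals $(1+\sqrt\alpha)t_0$ at $t_0$. So if $\nu>\nu_*$, some $t$ satisfies both conditions strictly. If $\nu<\nu_*$, no $t$ satisfies both, and by compactness they fail by a uniform margin.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
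\bibitem{BC} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2016.
\bibitem{Bla} N. Blachman. The convolution inequality for entropy powers. \emph{IEEE Trans. Inform. Theory} 11, 1965.
\bibitem{Bri} D. Brillinger. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}, 1982.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 2016.
\bibitem{BG} S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{CKR} W. Chang, A. K. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
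\bibitem{Gle} A. Gleason. Measures on the closed subspaces of a Hilbert space. \emph{J. Math. Mech.} 6, 1957.
\bibitem{HN} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{KV} V. Kaimanovich and A. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. \emph{STOC}, 2011.
\bibitem{LS} H. Leeb and L. Steinberger. Statistical inference with $F$-statistics when fitting simple models to high-dimensional data. arXiv:1902.04304.
\bibitem{LD} K.-C. Li and N. Duan. Regression analysis under link violation. \emph{Ann. Statist.} 17, 1989.
\bibitem{NLC} M. Neykov, J. S. Liu and T. Cai. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. \emph{J. Mach. Learn. Res.} 17, 2016. arXiv:1511.08102.
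\bibitem{PV} Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{Pro} Yu. V. Prokhorov. A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR} 83, 1952.
\bibitem{RY} S. Rachev and J. Yukich. Rates for the CLT via new ideal metrics. \emph{Ann. Probab.} 17, 1989.
\bibitem{Rat} J. R\"atz. On orthogonally additive mappings. \emph{Aequationes Math.} 28, 1985.
\bibitem{TV} T. Tao and V. Vu. Random covariance matrices: universality of local statistics of eigenvalues. \emph{Ann. Probab.} 40, 2012.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. \emph{NIPS}, 2015.
\bibitem{Wai} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2009.
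\bibitem{Zak} D. Zakharov. Spherical sets avoiding orthonormal bases. arXiv preprint, 2023.
\end{thebibliography}

\end{document}
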